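# Parametric Integer Programming without Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb Q^{m\times n}$ and let $Q\subseteq\mathbb R^{m+p}$ be a rational polyhedron. Does $Ax\le b$ have an integral solution whenever $(b,y)\in Q$ for some $y\in\mathbb Z^p$? Eisenbrand and Shmonin (2008), extending work of Kannan, showed that this can be decided in polynomial time for fixed $n$ and $p$. We give a short proof of their theorem from the flatness theorem, linear programming duality and Lenstra's algorithm. It needs neither Kannan's partitioning theorem nor any result on integer hulls. Instead, one induction on $n$ describes the right-hand sides for which there is *no* integral solution.

## 1 Introduction

The subject of this paper is *parametric integer linear programming*:

> The input is a matrix $A\in\mathbb Q^{m\times n}$ and a polyhedron $Q\subseteq\mathbb R^{m+p}$, described by rational inequalities. Determine whether $Ax\le b$ is solvable in integers for every $b\in\mathbb R^m$ that extends to a point $(b,y)\in Q$ with $y$ integral.

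For a set $R\subseteq\mathbb R^{m+k}$, write
$$R/\mathbb Z^k:=\{b\in\mathbb R^m:(b,z)\in R\text{ for some }z\in\mathbb Z^k\}$$
for its *integer projection*. The task is then to decide the sentence
$$\forall b\in Q/\mathbb Z^p\quad\exists x\in\mathbb Z^n:\quad Ax\le b.\tag{1}$$
Kannan (1990, 1992) gave a polynomial algorithm for fixed $n$, fixed $p$ and fixed affine dimension of $Q$. Eisenbrand and Shmonin (2008, Theorem 4.2) removed the last assumption.

Their proof has four stages.

1. They compute a list that contains a direction of minimum lattice width for every non-empty polyhedron $\{x:Ax\le b\}$. This uses a bound on the number of vertices of an integer hull (Cook et al., 1992) and an algorithm to enumerate these vertices (Hartmann, 1989).
2. They partition the right-hand sides according to which direction is best.
3. They invoke the inductive proof of Kannan (1992, Theorem 4.1). It yields a partition into integer projections, each equipped with a constant number of candidate solutions $U\lceil Tb\rceil$, where $U$ is unimodular and $T$ is affine. If there is any integral solution, then one of the candidates is a solution.
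4. They search each part, by mixed-integer programming, for a vector $b$ at which all candidates fail.

The third stage, the *partitioning theorem*, is the most involved. Eisenbrand and Shmonin illustrate it in the plane and refer to Kannan for the general argument. They also note a second derivation of their result from a theorem of Bell (1977) and Scarf (1977). That derivation calls Kannan's algorithm, so it too rests on the partitioning theorem.

### Contributions of this paper

We prove the theorem of Eisenbrand and Shmonin in full generality without partitions or candidate solutions. To decide (1), it suffices to describe the set
$$N(A):=\{b\in\mathbb R^m: Ax\le b\text{ has no solution }x\in\mathbb Z^n\}.$$
A polyhedron has no integral point precisely when it lies in a thin slab and none of the few lattice hyperplanes in that slab contains an integral point of it. The slab only has to *exist*. We can therefore enumerate its direction and leave its position as an integer unknown. It does no harm if several slabs fit the same $b$.

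This leads to a proof in two steps. Lemma 3.1 finds polynomially many slab directions by rounding slacks to powers of two. Theorem 4.1 then expresses $N(A)$ through sets $N(A')$, where $A'$ has one column fewer. No assumption on rank, boundedness or fractional feasibility is needed in either step.

Both statements can also be extracted from the work of Eisenbrand and Shmonin; what we contribute is their direct proof. We do not reprove the partitioning theorem or compute exact lattice widths. These give more information than (1) requires.

### Related work

Branching on the lattice hyperplanes of a flat direction is the method of Lenstra (1983). Cook, Coullard and Turán (1987) used it to obtain infeasibility proofs whose length depends only on the dimension. The trees that underlie our induction are called *enumerative branching proofs* by Dadush and Tiwari (2020). We use them with the right-hand side as a variable.

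The idea of computing flat directions for all $b$ in advance is due to Kannan (1992, Lemma 3.1), who also allowed a loss of a factor of two. The final reduction to mixed-integer programs is his as well. From Eisenbrand and Shmonin (2008, Lemma 3.2) we take the idea of bounding a width by two dual solutions, which together involve at most $2n$ rows. Grouping slacks by powers of two is the device behind the vertex bounds of Hayes and Larman (1983) and Cook et al. (1992); see Ari and Hildebrand (2026) for a recent use.

Nguyen and Pak (2017) showed that the partitioning theorem is false if the parts are required to be partially open polyhedra, as they were in Kannan (1990). Their result does not affect the version with integer projections described above. Bach et al. (2023) treat $\forall\exists$-statements by a different method, which runs in pseudopolynomial time when the number of rows is fixed.

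### Basic definitions and notation

We write $P_b:=\{x\in\mathbb R^n:Ax\le b\}$, and $a_1,\dots,a_m$ for the rows of $A$. The letters $c,u,v$ denote row vectors, $\mathbf 1$ is the all-one vector, and $\lfloor b\rfloor$ is taken componentwise. A *rational partially open polyhedron* is the solution set of finitely many strict or weak linear inequalities with rational data. Running times refer to binary encoding. For integral $A$ we put $\Delta:=n!\,\alpha^n$, where $\alpha:=\max\{1,\max_{i,j}|a_{ij}|\}$. Every subdeterminant of $A$ has absolute value at most $\Delta$.

We use three standard facts; see Schrijver (1986).

**Duality.** If $\max\{cx:Ax\le s\}$ is finite, then it equals $us$ for some $u\ge0$ with $uA=c$ such that the rows $a_i$ with $u_i>0$ are linearly independent. In particular, $u$ has at most $n$ positive components. If $A$ and $c$ are integral, each of these is at least $1/\Delta$, by Cramer's rule.

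**Unimodular transformations.** If the components of $c\in\mathbb Z^n$ have greatest common divisor $1$, the Euclidean algorithm yields in polynomial time an integral matrix $U$ with $|\det U|=1$ and $cU=(1,0,\dots,0)$.

**Lenstra's algorithm** (Lenstra, 1983). Rational mixed-integer linear programs with a fixed number of integer variables, and any number of continuous variables, can be solved in polynomial time. This includes finding a rational feasible solution. Feasibility can also be tested in the presence of strict inequalities: replace each $ax<\beta$ by $ax+\varepsilon\le\beta$, maximize $\varepsilon$ subject to $\varepsilon\le1$, and check whether there is a positive optimum.

## 2 Flatness theorem

The *width* of a non-empty set $K\subseteq\mathbb R^n$ along $c$ is
$$w_c(K):=\sup_{x\in K}cx-\inf_{x\in K}cx.$$
A *convex body* is a compact convex set with non-empty interior. The following classical result goes back to Khinchin (1948); see also Kannan and Lovász (1988).

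**Theorem 2.1 (Flatness theorem).** *For each $n\ge1$ there is a positive integer $\omega(n)$ such that every convex body $K\subseteq\mathbb R^n$ without integral points satisfies $w_c(K)\le\omega(n)$ for some $c\in\mathbb Z^n\setminus\{0\}$.*

Any of the known explicit values of $\omega(n)$ will do. We need the usual extension to polyhedra.

**Lemma 2.2.** *If a non-empty rational polyhedron $P\subseteq\mathbb R^n$ has no integral point in its interior, then $w_c(P)\le\omega(n)$ for some $c\in\mathbb Z^n\setminus\{0\}$.*

*Proof.* If the interior is empty, then $P$ lies in a rational hyperplane, and we take an integral normal vector. Otherwise the interior is the union of convex bodies $K_1\subseteq K_2\subseteq\cdots$. The sets $\{c\in\mathbb Z^n\setminus\{0\}:w_c(K_j)\le\omega(n)\}$ decrease with $j$. They are non-empty by Theorem 2.1, and finite because $K_1$ contains a ball. Hence they have a common element $c$. The interior of $P$, and therefore $P$ itself, has width at most $\omega(n)$ along $c$. ∎

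## 3 Flat directions of a parametric polyhedron

Call $(c,u,v)$ a *bounding triple* for $A$ if
$$c\in\mathbb Z^n\setminus\{0\},\qquad u,v\ge0,\qquad uA=c=-vA.\tag{2}$$
Such a triple encloses every $P_b$ in a slab whose boundaries depend linearly on $b$:
$$-vb\le cx\le ub\qquad\text{for all }x\in P_b.\tag{3}$$
We want a short list of triples such that, for each $b\in N(A)$, one of the widths $(u+v)b$ is small. To obtain it, we enlarge $P_b$ until it first meets an integral point and move that point to the origin. The right-hand side is then a non-negative integral vector. Only $2n$ of its components matter, and it is enough to know them up to a factor of two.

**Lemma 3.1.** *Let $n\ge1$ be fixed. Given $A\in\mathbb Z^{m\times n}$, one can compute in polynomial time a set $\mathcal T$ of rational bounding triples such that every $b\in N(A)$ satisfies at least one of the following:*

*(a) $b_i<0$ for some $i$ with $a_i=0$;*

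*(b) $(u+v)b<2\omega(n)$ for some $(c,u,v)\in\mathcal T$.*

*Proof.* Let $D:=\{0,1,2,4,\dots,2^\ell\}$, where $\ell:=\lceil\log_2(\omega(n)\Delta)\rceil$. For each $I\subseteq\{1,\dots,m\}$ with $|I|\le2n$ and each $\sigma\in D^I$, look for a bounding triple with
$$u_i=v_i=0\quad(i\notin I),\qquad\sum_{i\in I}(u_i+v_i)\sigma_i\le2\omega(n).\tag{4}$$
If there are any, put one of them into $\mathcal T$. The condition $c\ne0$ means that $c_j\ge1$ or $c_j\le-1$ for some $j$, so each search takes $2n$ calls to Lenstra's algorithm with $n$ integer variables. There are at most $(1+m|D|)^{2n}$ pairs $(I,\sigma)$. Thus the running time is polynomial.

Now let $b\in N(A)$ and suppose that (a) fails. Let $\lambda$ be the least integer for which $Ax\le\lfloor b\rfloor+\lambda\mathbf 1$ has an integral solution, and let $x_0$ be such a solution. This integer exists and is at least $1$, because $x=0$ is a solution for large $\lambda$ and there is none for $\lambda\le0$. The slack vector
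$$s:=\lfloor b\rfloor+\lambda\mathbf 1-Ax_0$$
is integral and non-negative, and
$$b<Ax_0+s\quad\text{in every component.}\tag{5}$$

The polyhedron $P_s$ contains the origin. Suppose that it had an integral interior point $x$. Then $a_ix<s_i$ for every non-zero row. The same holds for every zero row, since there $0\le b_i<s_i$ by (5). Integrality gives $Ax\le s-\mathbf 1$, that is, $A(x_0+x)\le\lfloor b\rfloor+(\lambda-1)\mathbf 1$. This contradicts the choice of $\lambda$.

So Lemma 2.2 gives a non-zero integral $c$ with $w_c(P_s)\le\omega(n)$. Apply duality to the maxima of $cx$ and of $-cx$ over $P_s$. We obtain a bounding triple $(c,u,v)$ with
$$(u+v)s=w_c(P_s)\le\omega(n),$$
such that the set $I:=\{i:u_i+v_i>0\}$ has at most $2n$ elements and $u_i+v_i\ge1/\Delta$ for $i\in I$. All terms of $(u+v)s$ are non-negative, so $s_i\le\omega(n)\Delta$ for $i\in I$. As $s_i$ is a non-negative integer, we can choose $\sigma_i\in D$ with
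$$s_i\le\sigma_i\le2s_i\qquad(i\in I).$$

The triple $(c,u,v)$ satisfies (4) for this pair $(I,\sigma)$. Hence the algorithm has stored some triple $(c',u',v')$ for the same pair. By (2), the vector $u'+v'$ is non-negative and non-zero, and $(u'+v')A=0$. Multiplying (5) by it gives
$$(u'+v')b<(u'+v')s\le\sum_{i\in I}(u'_i+v'_i)\sigma_i\le2\omega(n),$$
which is (b). ∎

## 4 Covering theorem and parametric integer programming

We now cover $N(A)$ by integer projections, which are allowed to overlap.

**Theorem 4.1.** *For each fixed $n\ge0$ there are a constant $k=k(n)$ and a polynomial algorithm that, given $A\in\mathbb Q^{m\times n}$, computes rational partially open polyhedra $R_1,\dots,R_t\subseteq\mathbb R^{m+k}$ with*
$$N(A)=R_1/\mathbb Z^k\cup\dots\cup R_t/\mathbb Z^k.$$

*Proof.* We use induction on $n$. For $n=0$ the system reads $0\le b$. Then $N(A)$ is the union of the half-spaces $\{b:b_i<0\}$, and we take $k(0)=0$.

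Let $n\ge1$ and put $r:=2\omega(n)$. Since $N(A)=d^{-1}N(dA)$ for every $d>0$, we may assume that $A$ is integral. Compute the set $\mathcal T$ of Lemma 3.1. Divide each triple $(c,u,v)$ by the greatest common divisor of the components of $c$. This preserves both (2) and property (b).

Fix $\tau=(c,u,v)\in\mathcal T$. Compute a unimodular $U$ with $cU=(1,0,\dots,0)$, and write $AU=[\,h\mid A'\,]$, where $h$ is the first column. The substitution $x=U\binom{\xi}{x'}$ is a bijection of $\mathbb Z^n$ under which $cx=\xi$ and $Ax=\xi h+A'x'$. Therefore, for every $\xi\in\mathbb Z$,
$$P_b\text{ has no integral point with }cx=\xi\iff b-\xi h\in N(A').\tag{6}$$
Let $X_\tau$ be the set of all $b$ for which some $z\in\mathbb Z$ satisfies
$$z<-vb,\qquad ub<z+r+1,\tag{7}$$
$$b-(z+j)h\in N(A')\qquad(j=1,\dots,r).\tag{8}$$
We claim that
$$N(A)=\bigcup_{i:\,a_i=0}\{b:b_i<0\}\ \cup\ \bigcup_{\tau\in\mathcal T}X_\tau.\tag{9}$$

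The half-spaces on the right clearly lie in $N(A)$. Let $b\in X_\tau$. By (3) and (7), an integral point $x\in P_b$ would have $cx\in\{z+1,\dots,z+r\}$. Each of these values is excluded by (6) and (8). Hence $b\in N(A)$.

Conversely, let $b\in N(A)$ lie in none of the half-spaces. Lemma 3.1 gives a triple $\tau=(c,u,v)\in\mathcal T$ with $(u+v)b<r$. Let $z$ be the integer with $z<-vb\le z+1$. Then $ub<-vb+r\le z+r+1$, so (7) holds. Since $P_b$ has no integral point at all, (8) follows from (6). Thus $b\in X_\tau$, and (9) is proved.

It remains to bring (9) into the required form. The matrix $A'$ has $n-1$ columns, so by induction we can compute a representation
$$N(A')=R'_1/\mathbb Z^{k'}\cup\dots\cup R'_{t'}/\mathbb Z^{k'},\qquad k'=k(n-1).$$
For each tuple $(i_1,\dots,i_r)\in\{1,\dots,t'\}^r$, form the partially open polyhedron in the variables $(b,z,z_1,\dots,z_r)$ defined by (7) and
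$$\bigl(b-(z+j)h,\;z_j\bigr)\in R'_{i_j}\qquad(j=1,\dots,r).$$
Then $X_\tau$ is the union of the integer projections of these polyhedra, with $z\in\mathbb Z$ and $z_1,\dots,z_r\in\mathbb Z^{k'}$ projected out. Accordingly, we set
$$k(n):=1+2\omega(n)\,k(n-1).$$
The half-spaces in (9) take the same form once we add $k(n)$ unconstrained variables.

The set $\mathcal T$ and the matrices $[\,h\mid A'\,]$ are computed in polynomial time. So there are polynomially many recursive calls, each on an input of polynomial size, and each takes polynomial time by induction. After each call we write down $(t')^r$ systems of polynomial size. As $r$ is a constant, the total time is polynomial. ∎

### $\forall\,\exists$-statements

The theorem of Eisenbrand and Shmonin follows at once.

**Theorem 4.2.** *For fixed $n$ and $p$, the sentence (1) can be decided in polynomial time, given any $A\in\mathbb Q^{m\times n}$ and any rational polyhedron $Q\subseteq\mathbb R^{m+p}$. If the sentence is false, a rational counterexample $b$ can be found in polynomial time.*

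*Proof.* Compute $R_1,\dots,R_t$ as in Theorem 4.1. The sentence is false exactly when $Q/\mathbb Z^p$ meets $N(A)$, that is, when for some $i$ the system
$$(b,y)\in Q,\qquad(b,z)\in R_i,\qquad b\in\mathbb R^m,\quad y\in\mathbb Z^p,\quad z\in\mathbb Z^{k(n)}$$
has a solution. There are polynomially many such systems, and each has $p+k(n)$ integer variables. Lenstra's algorithm decides each of them in polynomial time and returns a rational solution if there is a solution. ∎

*Remark.* The vector $b$ enters these systems only through continuous variables. This is why neither $m$ nor the dimension of $Q$ has to be fixed. Since the counterexample is rational, it also makes no difference whether $b$ in (1) ranges over real or rational vectors.

## 5 Integer programming gaps

The application given by Eisenbrand and Shmonin (2008, Theorem 5.1) can be read off from Theorem 4.1 in the same way. Let $c\in\mathbb Q^n$ be a non-negative combination of the rows of $A$, so that $cx$ is bounded above on every $P_b$. Let $g(A,c)$ be the supremum of
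$$\max\{cx:x\in P_b\}-\max\{cx:x\in P_b\cap\mathbb Z^n\}$$
over all $b\notin N(A)$.

**Theorem 5.1.** *If the rank of $A$ is fixed, then for given $A$, $c$ and $\gamma\in\mathbb Q$ one can decide in polynomial time whether $g(A,c)>\gamma$.*

*Proof.* By computing a Hermite normal form, find a unimodular $U$ with $AU=[\,A_1\mid0\,]$, where $A_1$ has full column rank. Since $c$ lies in the row space of $A$, the vector $cU$ vanishes on the zero columns. We may therefore assume that $n$ is fixed. After multiplying $c$ and $\gamma$ by a positive integer, we may also assume that $c$ is integral.

Let $\hat A$ be $A$ with the row $-c$ appended. An integral point $y\in P_b$ maximizes $c$ over $P_b\cap\mathbb Z^n$ exactly when $(b,-cy-1)\in N(\hat A)$. So $g(A,c)>\gamma$ if and only if there are $b\in\mathbb R^m$, $x\in\mathbb R^n$ and $y\in\mathbb Z^n$ with
$$Ax\le b,\qquad Ay\le b,\qquad cx-cy>\gamma,\qquad(b,-cy-1)\in N(\hat A).$$
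Theorem 4.1 turns this condition into polynomially many systems with $n+k(n)$ integer variables, which we decide by Lenstra's algorithm. ∎
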